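# Learning With Selected Features at the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning with selected features (LSF) fits a few kernel translates by unpenalized least squares. Lin, Fang, and Chang obtained the rate $(m/\log m)^{-2r/(2r+d)}$ for $m$ samples, $r$-smooth regression functions on $\mathbb R^d$, and a sufficiently flat kernel. They asked how the centers should be generated when the inputs lie on a manifold. This article answers that question for the Gaussian kernel. We construct one explicit sequence of centers, independent of the data, with which LSF attains the minimax rate $m^{-2r/(2r+k)}$ on every compact $k$-dimensional $C^{1,\beta}$ submanifold, using $O(m^{k/(2r+k)})$ features. The kernel parameter may be any fixed positive number, and no density is assumed. The rate has no logarithmic factor in expectation, and it holds with optimal exponential confidence up to a logarithmic factor. We also prove that generic centers with a flat kernel cannot improve on the ambient rate, even on a smooth curve.**

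***Index Terms*—Gaussian kernel, intrinsic dimension, learning theory, selected features, sparse grids.**

## I. Introduction

Large datasets often have many attributes but few degrees of freedom. A scalable learning algorithm should benefit from this twice: its error and its number of parameters should both be governed by the dimension of the data, whatever the dimension of the surrounding space.

Kernel methods have pursued these aims by different means. Regularized least squares (RLS) with a Gaussian kernel adapts to the intrinsic dimension when the width shrinks with the sample size [5], [18]. Nyström subsampling and random features reduce the number of parameters [13], [14]. Lin, Fang, and Chang [10] simplified subsampling by dropping the penalty. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and centers $\theta_1,\dots,\theta_n$, the Gaussian version of their algorithm, learning with selected features (LSF), computes

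$$f_{\mathbf z,n,\delta}\in\arg\min_{f\in H_{n,\delta}}\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad H_{n,\delta}:=\operatorname{span}\{e^{-\delta\|\cdot-\theta_j\|^2}:j\le n\}.\tag{1}$$

Their main theorem [10, Th. 2] assumes that the centers contain a uniqueness set for a polynomial space, and that $\delta$ is below an unspecified threshold depending on the target accuracy. For an $r$-smooth regression function, it bounds the squared error of the clipped estimator by $C(m/\log m)^{-2r/(2r+d)}$ with exponential confidence. The exponent involves the ambient dimension $d$, and the choice of centers for inputs on a manifold is left open in [10, Sec. IV].

This article replaces $d$ by the dimension $k$ of the manifold, without changing the least-squares step and without estimating the manifold. The contributions are as follows.

1) We construct a sequence of centers whose first $n$ Gaussians approximate $r$-smooth functions to order $n^{-r/k}$ on all $k$-dimensional $C^{1,\beta}$ manifolds, for all $r$ and $k$ at once (Theorem 1).
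2) With these centers, the main theorem of [10] holds with $k$ in place of $d$, uniformly for $\delta$ in any bounded interval $(0,\delta_0]$ (Theorem 2). The expected error has the exact minimax order, also when $r$ and $k$ are unknown.
3) With the uniformly random centers recommended in [10] and $\delta\to0$, the exponent $2r/(2r+d)$ cannot be improved even for $k=1$ (Theorem 3).

Section II describes the centers and their approximation power. Section III states the learning rates, Section IV compares them with earlier work, and Section V concludes. The proofs are in the appendices.

## II. Learning With Slab Features

Let $\mathbb B^d$ be the closed unit ball, $[d]=\{1,\dots,d\}$, and $\mathbb N=\{1,2,\dots\}$. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$, and $x_I=(x^{(i)})_{i\in I}$ for $I\subseteq[d]$. We need one definition for the centers and one for the inputs.

*Definition 1:* Let $t_1,t_2,\dots$ be any distinct numbers in $[-d^{-1/2},d^{-1/2}]$. For $\mathbf j\in\mathbb N^d$, put

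$$w(\mathbf j):=\min_{\emptyset\ne I\subseteq[d]}\Big(\max_{i\in I}j_i\Big)^{|I|}\Big(\max_{i\notin I}j_i\Big)^{d+1},$$

where an empty maximum is $1$. A *slab sequence* lists the points $(t_{j_1},\dots,t_{j_d})\in\mathbb B^d$ in order of nondecreasing $w(\mathbf j)$.

The set $\{w\le N\}$ is the union of the boxes, or slabs, with side $s$ in the directions of $I$ and side $q$ in the others, where $s^{|I|}q^{d+1}\le N$. For given $I$ and $q$, the largest such box has at most $Nq^{-1-|I|}\le Nq^{-2}$ elements. Summing over $I$ and $q$ gives

$$\#\{\mathbf j:w(\mathbf j)\le N\}\le2^{d+1}N.\tag{2}$$

*Definition 2:* Let $k\in[d]$, $\beta\in[0,1]$, and $L\ge1$. A nonempty compact set $\mathcal M\subseteq\mathbb B^d$ belongs to $\mathfrak M(k,\beta,L)$ if, for each $a\in\mathcal M$, there are $I\subseteq[d]$ with $|I|=k$ and an $L$-Lipschitz map $\gamma:\mathbb R^k\to\mathbb R^{d-k}$ such that

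$$x_{I^c}=\gamma(x_I)\quad\text{for all }x\in\mathcal M\text{ with }\|x-a\|<1/L.$$

If $\beta>0$, we also require that $\gamma$ be differentiable with $\|D\gamma(z)-D\gamma(z')\|\le L\|z-z'\|^\beta$. We call $(I,\gamma)$ a *chart at* $a$.

By the implicit function theorem and compactness, every compact subset of $\mathbb B^d$ that lies in an embedded $k$-dimensional $C^{1,\beta}$ submanifold belongs to $\mathfrak M(k,\beta,L)$ for some $L$. The case $\beta=0$ includes $C^1$ manifolds. For $k=d$, the definition imposes no restriction.

> **Algorithm 1** LSF With Slab Centers
>
> **Input:** The sample $\mathbf z$, a number $n\in\mathbb N$, and any $\delta>0$.
>
> **Step 1:** Take the first $n$ points $\theta_1,\dots,\theta_n$ of a slab sequence.
>
> **Step 2:** Form $A=(e^{-\delta\|x_i-\theta_j\|^2})_{i\le m,\,j\le n}$.
>
> **Step 3:** Compute $\mathbf c=A^\dagger(y_1,\dots,y_m)^T$, where $A^\dagger$ is the pseudoinverse.
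>
> **Output:** $f_{\mathbf z,n,\delta}=\sum_{j\le n}c_je^{-\delta\|\cdot-\theta_j\|^2}$.

The algorithm takes $O(mn^2)$ operations for $n\le m$, and $A$ need not have full rank.

Write $r=u+v$ with an integer $u\ge0$ and $0<v\le1$. Let $\mathrm{Lip}_M^{(r,c_0)}$ consist of the functions on the unit ball that are bounded by $M$ and whose partial derivatives of order $u$ are $v$-Hölder with constant $c_0$. Fix any $\delta_0>0$. Throughout, $C,c,C_0,C_1,\dots$ are positive constants depending only on $d,r,c_0,M,\beta,L,\delta_0$. In particular, they do not depend on $\delta$, $\mathcal M$, or the numbers $t_j$.

**Theorem 1:** Let $H_{n,\delta}$ be built from a slab sequence, with $0<\delta\le\delta_0$.

(i) Let $\mathcal M\in\mathfrak M(k,\beta,L)$, where $\beta>0$ or $r\le1$. For all $f\in\mathrm{Lip}_M^{(r,c_0)}$ and $n\ge1$,

$$\inf_{g\in H_{n,\delta}}\ \sup_{x\in\mathcal M}|f(x)-g(x)|\le Cn^{-r/k}.\tag{3}$$

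(ii) Let $J\subseteq[d]$ with $|J|\ge k$, and take $\mathcal M\in\mathfrak M(k,0,L)$ and $f\in\mathrm{Lip}_M^{(r,c_0)}$ in the space $\mathbb R^J$. For all $\tau\ge0$ and $n\ge2$, some $g\in H_{n,\delta}$ satisfies

$$|f(x_J)-g(x)|\le C\big(\tau^r+(n/\log^{d+1}n)^{-r/k}\big)\tag{4}$$

at every $x\in\mathbb B^d$ with $\operatorname{dist}(x_J,\mathcal M)\le\tau$.

In (i), $r$ may far exceed the smoothness of the manifold. Part (ii) pays a logarithmic factor to admit Lipschitz charts, inputs that are only near the manifold, and irrelevant coordinates.

The idea is that on one chart a function depends on only $k$ coordinates, which the long sides of a slab resolve. The short sides are needed only to tell the charts apart. Appendix A shows that a bounded number of nodes suffices for this, because the error left by an imperfect separation is again a smooth function, of half the norm.

## III. Theoretical Behaviors

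The sample is drawn independently from a distribution $\rho$ on $\mathbb B^d\times[-M,M]$. Let $\rho_X$ be its marginal, $f_\rho(x)=\mathbb E[y\mid x]$ its regression function, and $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$. Clipping to $[-M,M]$ is denoted by $\pi_M$.

*Assumption 1:* $f_\rho$ has a version in $\mathrm{Lip}_M^{(r,c_0)}$.

*Assumption 2:* $\rho_X(\mathcal M)=1$ for some $\mathcal M\in\mathfrak M(k,\beta,L)$, where $\beta>0$ or $r\le1$.

Let $\mathcal D_k$ be the set of distributions satisfying both assumptions. The manifold varies with $\rho$, and $\rho_X$ may be singular or atomic on it. The class $\mathcal D_d$ allows every marginal, as in [10]. Our main result is proved in Appendix B.

**Theorem 2:** There are constants $C_0,\dots,C_4$ with the following property. Let $m\ge3$, $0<\delta\le\delta_0$, and $\varepsilon>0$, and run Algorithm 1 with $n=\lceil C_0\varepsilon^{-k/(2r)}\rceil$. Put

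$$\varepsilon_m^-=C_1m^{-\frac{2r}{2r+k}},\qquad\varepsilon_m^+=C_2(m/\log m)^{-\frac{2r}{2r+k}},$$

$$p_m(\varepsilon)=\sup_{\rho\in\mathcal D_k}\operatorname{Prob}\big\{\|\pi_Mf_{\mathbf z,n,\delta}-f_\rho\|_\rho^2>\varepsilon\big\}.$$

Then

$$p_m(\varepsilon)\le e^{-C_4m\varepsilon}\quad\text{if }\varepsilon\ge\varepsilon_m^+,\tag{5}$$

$$p_m(\varepsilon)\ge e^{-C_3m\varepsilon}\quad\text{if }\varepsilon_m^+\le\varepsilon\le M^2/16,\tag{6}$$

$$p_m(\varepsilon)\ge1/2\quad\text{if }\varepsilon<\varepsilon_m^-.\tag{7}$$

The bounds (6) and (7) hold for every estimator.

The phase transition found in [10] thus moves from the ambient to the intrinsic scale, a gain of a power of $m$ for every $k<d$. For $k=d$, Theorem 2 gives the rate of [10] with no smallness condition on $\delta$.

In expectation, Theorem 1 combines with an inequality of Mourtada, Vaškevičius, and Zhivotovskiy [12] to give the exact order.

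**Corollary 1:** For $0<\delta\le\delta_0$, $n\ge1$, and $\rho\in\mathcal D_k$,

$$\mathbb E\|\pi_Mf_{\mathbf z,n,\delta}-f_\rho\|_\rho^2\le Cn^{-2r/k}+\frac{8M^2n}{m+1}.\tag{8}$$

For $m\ge3$ and $n=\lceil m^{k/(2r+k)}\rceil$, the supremum of the left side over $\mathcal D_k$ lies between $cm^{-2r/(2r+k)}$ and $Cm^{-2r/(2r+k)}$.

For example, let $r=k=2$ and $d=20$. Up to logarithms, [10] gives the error $m^{-1/6}$ with $m^{5/6}$ features. Corollary 1 gives $m^{-2/3}$ with $m^{1/3}$ features.

Only $n$ has to be tuned. Run Algorithm 1 on the first $\lceil m/2\rceil$ observations for each $n\in\{1,2,4,\dots\}\cap[1,m]$. Let $\tilde f$ be the clipped output with the smallest squared error on the remaining observations.

**Corollary 2:** Let $m\ge3$ and $0<\delta\le\delta_0$. The estimator $\tilde f$, which uses none of $r,c_0,k,\beta,L$, satisfies the following.

(i) If $\rho\in\mathcal D_k$, then $\mathbb E\|\tilde f-f_\rho\|_\rho^2\le Cm^{-2r/(2r+k)}$.

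(ii) Suppose that $f_\rho(x)=\sum_Jf_J(x_J)$, summed over distinct subsets of $[d]$, with $f_J\in\mathrm{Lip}_M^{(r,c_0)}$. Suppose that for each such $J$, the vector $x_J$ lies almost surely within distance $\tau$ of a fixed set in $\mathfrak M(k_J,0,L)$, where $k_J\le k$. Then

$$\mathbb E\|\tilde f-f_\rho\|_\rho^2\le C\Big(\tau^{2r}+(m/\log^{d+1}m)^{-\frac{2r}{2r+k}}\Big).$$

Taking $k_J=|J|$ and $\tau=0$ in (ii) covers additive and interaction models with arbitrary marginals. For these models the exponent improves even when the inputs fill the ball.

The last theorem, proved in Appendix C, shows that the choice of centers is responsible for the gain.

**Theorem 3:** Let $d\ge2$. There are a $C^\infty$ curve $\mathcal C\subset\mathbb B^d$ and constants $c,m_0$ with the following property. For $m\ge m_0$, every $n$, and Lebesgue-almost every $(\theta_1,\dots,\theta_n)$, the estimator (1) satisfies

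$$\liminf_{\delta\to0}\ \sup_\rho\ \mathbb E\|\pi_Mf_{\mathbf z,n,\delta}-f_\rho\|_\rho^2\ge cm^{-\frac{2r}{2r+d}}.$$

The supremum is over the distributions that satisfy Assumption 1 and $\rho_X(\mathcal C)=1$.

On the same curve, slab centers give $m^{-2r/(2r+1)}$, uniformly as $\delta\to0$.

## IV. Related Work and Discussion

The intrinsic rate $m^{-2r/(2r+k)}$ is known for local polynomial and nearest-neighbor estimators [1], [7]. For Gaussian kernels, Yang and Dunson [18] obtained it up to logarithms when $r\le2$. The closest statistical result is that of Hamm and Steinwart [5, Cor. 3.4]. For every $r$, they bound the error of Gaussian RLS by $Cm^{-2r/(2r+k)}\log^{d+1}m$ on sets of box-counting dimension $k$, with $\log^{k+1}m$ on $C^\infty$ manifolds. Partitioned kernel methods are treated in [6], and Besov functions on manifolds in [8].

These Gaussian results let the width shrink, so that the kernel localizes around the data. In [5], this means $\delta\asymp m^{2/(2r+k)}$ and $m$ centers. On manifolds, Corollary 1 removes the logarithm, keeps $\delta$ fixed, and uses $O(m^{k/(2r+k)})$ centers chosen before the data are seen. The supports allowed in [5] are more general than ours, as they include fractals and intersecting manifolds.

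For a fixed Gaussian kernel, Lin and Reimherr [9] proved the ambient rate for spectral algorithms on full-dimensional domains. Mhaskar [11] constructed Gaussian networks for unknown manifolds by translating a prefabricated network to every sample point, and the size of that network has an exponent depending on $d$. We know of no earlier result giving the intrinsic rate for Gaussians of fixed width at data-independent centers.

Several ingredients are borrowed. Unions of anisotropic tensor grids come from sparse grids [3], which are usually analyzed under mixed smoothness on a cube. Charts and partitions of unity are standard for neural networks on manifolds [15], where the hidden weights may depend on the manifold. Blending Taylor polynomials is Whitney's device [16, Ch. VI]. The absorption step in Appendix A follows the usual proof that surjectivity of an operator survives small perturbations. The flat limit in Appendix C is a case of the construction of de Boor and Ron [2]. The sample-error bounds come from [4] and [12], and the proofs of (6) and (7) are standard [17]. The new ingredient behind Theorem 2 is the approximation bound of Theorem 1.

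Our results concern the Gaussian kernel, whose product structure is essential to the proof. The statement in [10] admits kernels $\phi(\delta\|x-\theta\|^2)$ for which the derivatives of $\phi$ are bounded and nonzero at the origin. Some further restriction is necessary. The function $\phi(t)=2+\cos\sqrt t$ meets those conditions, yet for $d=1$ all translates of its kernel lie in a three-dimensional space.

## V. Conclusion

With centers on a slab sequence, LSF learns at the intrinsic minimax rate for any fixed Gaussian kernel, and its cost is governed by the intrinsic dimension as well. Three limitations remain. The constants grow rapidly with $d$ and $L$. The interval $[\varepsilon_m^-,\varepsilon_m^+]$ retains a logarithmic gap, as in [10]. Finally, the analysis assumes exact arithmetic: the matrix $A$ can be severely ill-conditioned, and we report no numerical experiments.

## Appendix A: Proof of Theorem 1

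Put $\lambda_j=2\delta t_j$, so that $|\lambda_j|\le2\delta_0$, and let $E_s=\operatorname{span}\{e^{\lambda_jt}:j\le s\}$. Let $V_{I,s,q}$ be spanned by the products $\prod_ig_i(x^{(i)})$ with $g_i\in E_s$ for $i\in I$ and $g_i\in E_q$ otherwise. Set

$$V_{s,q}=\sum_{|I|=k}V_{I,s,q},\qquad W_n=e^{\delta\|\cdot\|^2}H_{n,\delta}=\operatorname{span}\{e^{2\delta\theta_j\cdot x}:j\le n\}.$$

By (2),

$$V_{s,q}\subseteq W_n\quad\text{whenever}\quad s^k(2q)^{d+1}\le n.\tag{9}$$

We write $\operatorname{dist}_S$ for the distance in the supremum norm on $S$, and $\mathcal M^\tau=\{x\in\mathbb B^d:\operatorname{dist}(x,\mathcal M)\le\tau\}$. Fix a smooth cutoff $\chi$ that equals $1$ on $\mathbb B^d$ and is supported in $(-2,2)^d$. For a chart $(I,\gamma)$, let $\Gamma(z)$ be the point with $\Gamma(z)_I=z$ and $\Gamma(z)_{I^c}=\gamma(z)$.

For $F$ defined on a whole Euclidean space, let $\|F\|_{(r)}$ be the largest of the supremum norms of its derivatives of order at most $u$ and the $v$-Hölder seminorms of those of order $u$. We use the following standard facts.

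- $\|FG\|_{(r)}\le C\|F\|_{(r)}\|G\|_{(r)}$ and $\|F\|_{(r)}\le C\max_{|\alpha|\le u+1}\|\partial^\alpha F\|_\infty$.
- $\|F\circ\Phi\|_{(r)}\le C\|F\|_{(r)}$ if the derivatives of $\Phi$ of orders $1,\dots,u+1$ are bounded by a constant. For $u=0$, a Lipschitz bound suffices.
- The Taylor polynomial $T_aF$ of degree $u$ at $a$ satisfies $|F(x)-T_aF(x)|\le C\|F\|_{(r)}\|x-a\|^r$.
- Each $f\in\mathrm{Lip}_M^{(r,c_0)}$ has an extension with $\|f\|_{(r)}\le C$ [16, Ch. VI, Th. 4].

We first record what the spaces $E_s$ can reproduce.

**Lemma 1:** Let $s\ge100\delta_0$ and $\zeta\in\mathbb C$ with $|\zeta|\le s/50$. There is $p_\zeta\in E_s+\mathrm iE_s$, depending polynomially on $\zeta$, such that $|e^{\zeta t}-p_\zeta(t)|\le e^{-s}$ for all complex $|t|\le3$.

*Proof:* Interpolate $\lambda\mapsto e^{\lambda t}$ at $\lambda_1,\dots,\lambda_s$ by a polynomial of degree less than $s$, and let $p_\zeta(t)$ be its value at $\zeta$. All the nodes have modulus at most $s/50$. The Hermite–Genocchi formula bounds the error by

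$$\prod_{j\le s}|\zeta-\lambda_j|\cdot\frac{3^se^{3s/50}}{s!}\le\Big(\frac{3e^{1.06}}{25}\Big)^s\le e^{-s}.\qquad\blacksquare$$

**Lemma 2:** Let $s,q\ge100\delta_0$.

(a) Let $P(x)=\int e^{\zeta\cdot x}d\mu(\zeta)$ be real valued, where $\mu$ is a complex measure of total variation $\|\mu\|$. Suppose that on its support, $|\operatorname{Re}\zeta_i|\le1$ for all $i$, $|\zeta_i|\le s/50$ for $i\in I$, and $|\zeta_i|\le q/50$ for $i\notin I$. Then $\operatorname{dist}_{\mathbb B^d}(P,V_{I,s,q})\le C\|\mu\|e^{-\min(s,q)}$.

(b) For $\psi\in C^\infty(\mathbb R)$ and $\eta>0$, there is $q_0$ depending only on $\psi,\eta,u,\delta_0$ such that some $p\in E_{q_0}$ satisfies $|p^{(j)}-\psi^{(j)}|\le\eta$ on $[-2,2]$ for $0\le j\le u+1$.

(c) $\operatorname{dist}_{[-1,1]}(e^{\delta t^2},E_q)\le Ce^{-q}$.

*Proof:* (a) Each factor $e^{\zeta_ix^{(i)}}$ has modulus at most $e$. Replace the factors one at a time using Lemma 1, integrate, and take the real part.

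(b) On $[-2,2]$, $\psi$ agrees with a smooth $2\pi$-periodic function. Fix a partial Fourier sum that approximates it and its first $u+1$ derivatives within $\eta/2$. Apply Lemma 1, with $q_0$ nodes, to the finitely many exponentials in that sum. By Cauchy's estimate, the $j$th derivative of each error is at most $j!e^{-q_0}$ on $[-2,2]$. Choose $q_0$ large and take the real part.

(c) We have $e^{\delta t^2}=\mathbb Ee^{Zt}$ for $Z\sim N(0,2\delta)$. On $\{|Z|\le q/50\}$, apply Lemma 1. The remainder is at most $e^{-q}\mathbb Ee^{51|Z|}\le Ce^{-q}$. ∎

The next result uses slabs of logarithmic thickness.

**Proposition 1:** There is a constant $C_*\ge r$ such that, for $\mathcal M\in\mathfrak M(k,0,L)$, $\tau\ge0$, and integers $s\ge2$ and $q\ge C_*\log s$,

$$\operatorname{dist}_{\mathcal M^\tau}(F,V_{s,q})\le C\|F\|_{(r)}(s^{-r}+\tau^r).$$

*Proof:* After multiplying by $\chi$ and normalizing, we may assume that $F$ is supported in $[-2,2]^d$ and $\|F\|_{(r)}\le1$. We may also assume that $s$ exceeds a large constant and $\tau\le1/(8L)$, since otherwise the zero function gives the bound.

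*Step 1: One chart.* Fix a real Schwartz function $\Lambda$ on $\mathbb R^k$ with integral $1$ whose Fourier transform is supported in $[-1/100,1/100]^k$. Put $\Lambda_s=s^k\Lambda(s\,\cdot)$. For a chart $(I,\gamma)$, define

$$P(x)=\int_{\mathbb R^k}\Lambda_s(x_I-z)\,T_{\Gamma(z)}F(x)\,dz.$$

Since $\|x-\Gamma(z)\|\le\|x_{I^c}-\gamma(x_I)\|+(1+L)\|x_I-z\|$, Taylor's estimate gives

$$|F(x)-P(x)|\le C\big(\|x_{I^c}-\gamma(x_I)\|^r+s^{-r}\big)\quad\text{for all }x.\tag{10}$$

The graph of $\gamma$ meets $\mathbb B^d$, so the right side is at most $C$ on $\mathbb B^d$.

Write $T_{\Gamma(z)}F(x)=\sum_{|\alpha|\le u}c_\alpha(z)x^\alpha$. The coefficients vanish unless $\Gamma(z)\in[-2,2]^d$, so $\|c_\alpha\|_{L^1}\le C$. We have $P(x)=\sum_\alpha x^\alpha(\Lambda_s*c_\alpha)(x_I)$. Apply Fourier inversion to the convolutions, and Cauchy's formula

$$t^j=\frac{j!}{2\pi\mathrm i}\oint_{|\zeta|=1}e^{\zeta t}\zeta^{-j-1}d\zeta$$

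to the monomials. This yields $P(x)=\int e^{\zeta\cdot x}d\mu(\zeta)$ with $\|\mu\|\le Cs^k$, where on the support of $\mu$

$$|\operatorname{Re}\zeta_i|\le1\ \ (i\in[d]),\qquad|\zeta_i|\le1+s/100\ \ (i\in I),\qquad|\zeta_i|\le1\ \ (i\notin I).\tag{11}$$

*Step 2: A trigonometric partition of unity.* Divide $[-\pi,\pi)^d$ into congruent cubes $Q$ whose side is a constant $\kappa\le1/(6L\sqrt d)$. Let $Q^*$ be the closed concentric cube of side $3\kappa$. Let $\Phi_\nu(t)$ be $\cos^{2\nu}(t/2)$, normalized to have integral $1$ over a period, and put

$$\omega_Q(x)=\int_Q\prod_{i=1}^d\Phi_\nu(x^{(i)}-z^{(i)})\,dz.$$

These are nonnegative trigonometric polynomials of degree at most $\nu$ in each variable, and they sum to $1$. Their Fourier coefficients therefore have modulus at most $1$.

If $x\in\mathbb B^d\setminus Q^*$, some coordinate satisfies $\kappa\le|x^{(i)}-z^{(i)}|\le\pi+1$ for all $z\in Q$. The normalizing integral is at least $\kappa\cos^{2\nu}(\kappa/4)$. Hence, for a suitable $\nu=\lceil C\log s\rceil$,

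$$\omega_Q(x)\le\Big(\frac{\cos(\kappa/2)}{\cos(\kappa/4)}\Big)^{2\nu}\le s^{-r},\qquad x\in\mathbb B^d\setminus Q^*.\tag{12}$$

*Step 3: Gluing.* If $Q^*$ misses $\mathcal M^\tau$, put $P_Q=0$. Otherwise, choose $a\in\mathcal M$ within distance $\tau$ of $Q^*$, and let $P_Q$ be the function of Step 1 for a chart at $a$.

Each $x\in Q^*\cap\mathcal M^\tau$ is within $\tau$ of some $x'\in\mathcal M$, and $\|x'-a\|\le3\kappa\sqrt d+2\tau<1/L$. Thus $x'$ lies on the graph of the chart, and $\|x_{I^c}-\gamma(x_I)\|\le(1+L)\tau$. Using (10) when $x\in Q^*$ and (12) otherwise, we obtain on $\mathcal M^\tau$

$$\Big|F-\sum_Q\omega_QP_Q\Big|\le\sum_Q\omega_Q|F-P_Q|\le C(\tau^r+s^{-r}).$$

Multiplication by $\omega_Q$ shifts each $\zeta_i$ in (11) by an imaginary number of modulus at most $\nu$. It multiplies the bound on $\|\mu\|$ by at most $(2\nu+1)^d\le Cs^d$. For large $s$ and $C_*$, Lemma 2(a) therefore applies to each $\omega_QP_Q$, with error $Cs^{k+d}e^{-\min(s,q)}\le Cs^{-r}$. The number of cubes is a constant, so the proof is complete. ∎

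We need two consequences. First, apply Proposition 1 in the ambient space $\mathbb R^k$ with $\mathcal M=\mathbb B^k$. There are no short sides, so

$$\operatorname{dist}_{\mathbb B^k}(G,E_s^{\otimes k})\le C\|G\|_{(r)}s^{-r}.\tag{13}$$

Second, for large $n$ choose

$$q=\lceil C_*\log n\rceil,\qquad s=\big\lfloor(n/(2q)^{d+1})^{1/k}\big\rfloor.\tag{14}$$

Then (9) gives, for every $r>0$,

$$\operatorname{dist}_{\mathcal M}(F,W_n)\le C\|F\|_{(r)}(n/\log^{d+1}n)^{-r/k}.\tag{15}$$

To remove the logarithm, we would like to express $F$ on each chart as an $r$-smooth function of $k$ variables. The composition $F\circ\Gamma$ need not be that smooth. The next lemma provides a substitute, after a smoother part of $F$ is split off.

**Lemma 3:** Let $r>1$, $\beta>0$, $\|F\|_{(r)}\le1$, and $0<\sigma\le1$. There is a decomposition $F=F_0+F_1$ with $\|F_0\|_{(r+1)}\le C/\sigma$ and the following property. For every chart as in Definition 2, some $G$ on $\mathbb R^k$ satisfies

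$$\|G\|_{(r)}\le C,\qquad\|F_1\circ\Gamma-G\|_\infty\le C\sigma^{r+\beta}.$$

*Proof:* In each dimension, fix a smooth compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,u$. Let $\varphi_\sigma$ be its integral-preserving dilation to scale $\sigma$.

Put $F_0=\varphi_\sigma*F$. Placing one derivative on the kernel gives $\|F_0\|_{(r+1)}\le C/\sigma$. Taylor's estimate and the moment conditions give $\|\partial^\alpha F_1\|_\infty\le C\sigma^{r-|\alpha|}$ for $|\alpha|\le u$. Also, $\|F_1\|_{(r)}\le C$. Hence $\tilde F=\sigma^{-r}F_1(\sigma\,\cdot)$ satisfies $\|\tilde F\|_{(r)}\le C$.

Let $\Gamma_\sigma=\varphi_\sigma*\Gamma$. Since $u\ge1$, the first moments vanish, so $\|\Gamma-\Gamma_\sigma\|_\infty\le C\sigma^{1+\beta}$. Since $\Gamma$ is Lipschitz, $\|\partial^\alpha\Gamma_\sigma\|_\infty\le C\sigma^{1-|\alpha|}$ for $1\le|\alpha|\le u+1$. The derivatives of these orders of $\tilde\Gamma=\sigma^{-1}\Gamma_\sigma(\sigma\,\cdot)$ are thus bounded by $C$, and $\|\tilde F\circ\tilde\Gamma\|_{(r)}\le C$.

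Set $G=F_1\circ\Gamma_\sigma=\sigma^r(\tilde F\circ\tilde\Gamma)(\cdot/\sigma)$. Then $\|G\|_{(r)}\le C$ because $\sigma\le1$. Finally,

$$\|F_1\circ\Gamma-G\|_\infty\le\|\nabla F_1\|_\infty\|\Gamma-\Gamma_\sigma\|_\infty\le C\sigma^{r-1}\sigma^{1+\beta}.\qquad\blacksquare$$

*Proof of Theorem 1:* For bounded $n$, take $g=0$. We may therefore assume that $n$ is large.

(i) Put $h=n^{-1/k}$ and

$$\Delta_n=\sup_{\|F\|_{(r)}\le1}\operatorname{dist}_{\mathcal M}(F,W_n)\le1.$$

We claim that

$$\Delta_n\le Ch^r+\Delta_n/2.\tag{16}$$

Let $\|F\|_{(r)}\le1$. If $r>1$, use Lemma 3 with $\sigma=h^{r/(r+\beta)}$. By (15) with smoothness $r+1$,

$$\operatorname{dist}_{\mathcal M}(F_0,W_n)\le Ch^r\,h^{\beta/(r+\beta)}(\log n)^{(d+1)(r+1)/k}\le Ch^r.\tag{17}$$

If $r\le1$, take $F_0=0$, $F_1=F$, and $G=F\circ\Gamma$. In both cases, each chart has a function $G$ with $\|G\|_{(r)}\le C$ and $\|F_1\circ\Gamma-G\|_\infty\le Ch^r$.

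Fix a smooth $\psi\ge0$ supported in $[-1,1]$ whose integer translates sum to $1$. With $\kappa$ as above, put

$$\psi_\ell(x)=\prod_{i=1}^d\psi(x^{(i)}/\kappa-\ell_i),\qquad\ell\in\mathbb Z^d.$$

Keep the indices for which the support meets $\mathcal M$. They belong to a finite set depending only on $d$ and $L$. Each support has diameter less than $1/L$, so its intersection with $\mathcal M$ lies on the graph of a single chart $(I_\ell,\gamma_\ell)$. Let $G_\ell$ be the function attached to this chart.

Factor $\psi_\ell(x)=a_\ell(x_{I_\ell})b_\ell(x_{I_\ell^c})$ and put $U_\ell=a_\ell G_\ell$. Then $\|U_\ell\|_{(r)}\le C$, and

$$\Big|F_1(x)-\sum_\ell b_\ell(x_{I_\ell^c})U_\ell(x_{I_\ell})\Big|\le Ch^r,\qquad x\in\mathcal M.\tag{18}$$

Let $0<\eta\le1$. Applying Lemma 2(b) to the univariate factors of $b_\ell$ gives a product $p_\ell(x_{I_\ell^c})$ of elements of $E_{q_0}$ with $\|\chi\cdot(b_\ell-p_\ell)\|_{(r)}\le\eta$. The factors come from a finite list, so $q_0$ depends only on $\eta,d,r,L,\delta_0$. If $k=d$, then $b_\ell=p_\ell=1$. The function

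$$R(x)=\chi(x)\sum_\ell(b_\ell-p_\ell)(x_{I_\ell^c})\,U_\ell(x_{I_\ell})$$

satisfies $\|R\|_{(r)}\le C'\eta$ with $C'\ge1$ independent of $\eta$. Fix $\eta=1/(2C')$. Then $q_0$ is a constant, and

$$\operatorname{dist}_{\mathcal M}(R,W_n)\le\Delta_n/2.\tag{19}$$

Now let $s=\lfloor(n/(2q_0)^{d+1})^{1/k}\rfloor\ge c/h$. By (13), there is $g_\ell\in E_s^{\otimes k}$ within $Ch^r$ of $U_\ell$ on $\mathbb B^k$. The product $p_\ell g_\ell$ lies in $V_{I_\ell,s,q_0}\subseteq W_n$, and $|p_\ell|\le C$ on $\mathbb B^d$. Hence

$$\operatorname{dist}_{\mathcal M}\Big(\sum_\ell p_\ell U_\ell,W_n\Big)\le Ch^r.\tag{20}$$

By (18), $F$ differs from $F_0+R+\sum_\ell p_\ell U_\ell$ by at most $Ch^r$ on $\mathcal M$. Adding (17), (19), and (20) proves (16). Since $\Delta_n$ is finite, $\Delta_n\le Cn^{-r/k}$.

Extend $f$ and apply this bound to $F=\chi e^{\delta\|\cdot\|^2}f$, whose norm is at most $C$. Multiplying by $e^{-\delta\|\cdot\|^2}\le1$ gives (3).

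(ii) Choose $s$ and $q$ by (14), with the constant $C_*$ of the ambient space $\mathbb R^J$. Proposition 1 in that space gives $g_0(x_J)$ within $C(s^{-r}+\tau^r)$ of $e^{\delta\|x_J\|^2}f(x_J)$ on $\mathcal M^\tau$. Lemma 2(c) gives $p\in E_q$ within $Ce^{-q}\le Cs^{-r}$ of $e^{\delta t^2}$ on $[-1,1]$. The function

$$g(x)=e^{-\delta\|x\|^2}g_0(x_J)\prod_{i\notin J}p(x^{(i)})$$

belongs to $H_{n,\delta}$ by (9), and it satisfies (4). ∎

## Appendix B: Proof of Theorem 2 and Its Corollaries

We use three published results. In them, $|y|\le M$, $H$ is the span of $n$ fixed continuous functions, and $\|\cdot\|_m$ is the empirical $L^2$ norm.

**Lemma 4** ([4, Th. 11.2], with the covering bound from [4, Lemma 9.2 and Ths. 9.4, 9.5])**:** There is an absolute constant $A_0$ such that, for $0<\eta\le M$,

$$\operatorname{Prob}\big\{\exists g\in H:\|\pi_Mg-f_\rho\|_\rho>2\|\pi_Mg-f_\rho\|_m+\eta\big\}\le\Big(\frac{A_0M}{\eta}\Big)^{4(n+1)}e^{-m\eta^2/(1152M^2)}.$$

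**Lemma 5** ([12, Th. 1])**:** The least-squares estimator $\hat f\in H$ with coefficient vector of minimal norm satisfies

$$\mathbb E\|\pi_M\hat f-f_\rho\|_\rho^2\le\inf_{g\in H}\|g-f_\rho\|_\rho^2+\frac{8M^2n}{m+1}.$$

**Lemma 6** ([4, Th. 7.1])**:** Let $\tilde f$ be chosen among $N$ estimators $\hat f_j$ bounded by $M$ by minimizing the squared error on $m'$ further independent observations. Then, with an absolute constant $A_1$,

$$\mathbb E\|\tilde f-f_\rho\|_\rho^2\le2\min_j\mathbb E\|\hat f_j-f_\rho\|_\rho^2+A_1M^2\frac{1+\log N}{m'}.$$

*Proof of Theorem 2:* We begin with (5). The error never exceeds $4M^2$, so assume $\varepsilon<4M^2$. Then $n\le C\varepsilon^{-k/(2r)}$.

Let $\xi_i=y_i-f_\rho(x_i)$, and let $\Pi$ be the orthogonal projection onto the column space of $A$. By Pythagoras' theorem,

$$\|f_{\mathbf z,n,\delta}-f_\rho\|_m^2=\min_{g\in H_{n,\delta}}\|g-f_\rho\|_m^2+\|\Pi\xi\|^2/m.$$

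All inputs lie in $\mathcal M$ almost surely. By (3), the first term is at most $\varepsilon/32$ if $C_0$ is large.

Condition on the inputs. The unit sphere of the range of $\Pi$ has a $1/2$-net of at most $5^n$ vectors $a$, and $\|\Pi\xi\|\le2\max_a\langle a,\xi\rangle$. The $\xi_i$ are independent and centered, and each lies in an interval of length $2M$. Hoeffding's inequality gives

$$\operatorname{Prob}\{\|\Pi\xi\|^2>m\varepsilon/32\}\le5^ne^{-m\varepsilon/(256M^2)}.$$

Outside this event, $\|\pi_Mf_{\mathbf z,n,\delta}-f_\rho\|_m\le\sqrt\varepsilon/4$. Apply Lemma 4 with $\eta=\sqrt\varepsilon/2$. Taking $C_2\ge1$ ensures $\varepsilon\ge1/m$, so

$$p_m(\varepsilon)\le\exp(Cn\log m-cm\varepsilon).$$

For $\varepsilon\ge\varepsilon_m^+$, we have $n\log m\le CC_2^{-(2r+k)/(2r)}m\varepsilon$. A large $C_2$ proves (5).

For the lower bounds, let $\rho_X$ be uniform on $[0,d^{-1/2}]^k\times\{0\}^{d-k}$, a set in $\mathfrak M(k,\beta,L)$. For $|f|\le M/2$, let $\rho_f$ have outputs $\pm M$ with conditional mean $f$. Bounding the Kullback–Leibler divergence of one observation by the $\chi^2$ divergence gives

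$$\mathrm{KL}(\rho_f^{\otimes m},\rho_g^{\otimes m})\le\frac{4m}{3M^2}\|f-g\|_\rho^2.\tag{21}$$

For (6), take the constant functions $\pm2\sqrt\varepsilon$. No function is within $\sqrt\varepsilon$ of both. Every test between two distributions errs under one of them with probability at least $e^{-\mathrm{KL}}/4$ [17, Th. 2.2]. Thus $p_m(\varepsilon)\ge e^{-22m\varepsilon/M^2}/4$, and (6) follows because $m\varepsilon\ge1$.

For (7), divide the cube into $s^k$ equal subcubes, where $s=\lceil Bm^{1/(2r+k)}\rceil$ and $B$ is a large constant. Place a rescaled copy $\psi_j$ of a fixed smooth bump inside each subcube, regarded as a function of the first $k$ coordinates. For small $c$, the functions $cs^{-r}\sum_jb_j\psi_j$ with $b_j\in\{0,1\}$ belong to $\mathrm{Lip}_{M/2}^{(r,c_0)}$.

By the Varshamov–Gilbert bound [17, Lemma 2.9], at least $2^{s^k/8}$ of them have pairwise squared distances at least $c's^{-2r}$. Their divergences (21) are at most $Cms^{-2r}\le CB^{-(2r+k)}s^k$. For large $B$, Fano's inequality shows that every test errs with probability at least $1/2$ under one of them. This proves (7) once $C_1$ is small enough that $4\varepsilon_m^-\le c's^{-2r}$. ∎

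*Proof of Corollary 1:* Insert (3) into Lemma 5 to get (8). The lower bound follows from (7), which holds for every estimator. ∎

*Proof of Corollary 2:* Apply Lemma 6, whose remainder $C(\log m)/m$ is smaller in order than both claimed bounds. For (i), use (8) with a candidate $n\asymp m^{k/(2r+k)}$. For (ii), add the at most $2^d$ approximants from (4), and use Lemma 5 with a candidate

$$n\asymp m^{k/(2r+k)}(\log m)^{2r(d+1)/(2r+k)}.$$

Such a candidate exists for large $m$. Bounded $m$ is covered by enlarging $C$. ∎

## Appendix C: Proof of Theorem 3

Put $\gamma_j(t)=\exp(-t^{-j})$ for $t>0$ and $\gamma_j(t)=0$ for $t\le0$. Let

$$\mathcal C=\{(t,\gamma_1(t),\dots,\gamma_{d-1}(t)):|t|\le1/2\}\subset\mathbb B^d.$$

The curve contains the segment $S=[-1/2,0]\times\{0\}^{d-1}$. Along $\mathcal C$, the ratio of any two distinct monomials tends to $0$ or $\infty$ as $t\downarrow0$. Hence no nonzero polynomial vanishes on $\mathcal C$.

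Let $\mathcal P_s$ denote the polynomials of degree at most $s$, and take $s=\lceil m^{1/(2r+d)}\rceil$. By the preceding remark, $\mathcal C$ contains a set $Z$ of $\dim\mathcal P_s\asymp s^d$ points on which interpolation from $\mathcal P_s$ is uniquely solvable.

**Lemma 7:** For almost every choice of $n$ centers, $H_{n,\delta}$ has a basis that converges uniformly on $\mathbb B^d$, as $\delta\to0$, to a basis of a space $\mathcal V$ with $\mathcal P_{D-1}\subseteq\mathcal V\subseteq\mathcal P_D$ for some $D\ge0$. Here $\mathcal P_{-1}=\{0\}$.

*Proof:* List the multi-indices $\alpha_1,\alpha_2,\dots$ by nondecreasing degree, and put $D=|\alpha_n|$. The determinant of $(\theta_j^{\alpha_l})_{j,l\le n}$ is a nonzero polynomial in the centers, so it is nonzero almost everywhere. Choose $c_{lj}$ with $\sum_jc_{lj}\theta_j^{\alpha_{l'}}=\mathbf 1_{\{l=l'\}}$ for $l,l'\le n$. The functions

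$$\alpha_l!\,(2\delta)^{-|\alpha_l|}e^{-\delta\|x\|^2}\sum_jc_{lj}e^{2\delta\theta_j\cdot x},\qquad l\le n,$$

form a basis of $H_{n,\delta}$. Expanding the exponentials shows that the $l$th function tends to $x^{\alpha_l}$ plus a combination of monomials $x^{\alpha_{l'}}$ with $l'>n$ and $|\alpha_{l'}|=|\alpha_l|$. These limits are linearly independent, and the additional terms are absent when $|\alpha_l|<D$. ∎

*Proof of Theorem 3:* Fix centers as in Lemma 7, and distinguish two cases.

*Case $D\le s$.* Let $\rho_X$ be the equal mixture of the uniform distributions on $S$ and on $Z$. Let $y=f_\rho(x)=cs^{-r}\sin(8\pi sx^{(1)})$, where $c$ is small enough for Assumption 1.

For large $m$, all points of $Z$ are sampled with probability at least $1-|Z|e^{-m/(2|Z|)}\ge1/2$. For such a sample, the limiting design matrix has full column rank, because $\mathcal V\subseteq\mathcal P_s$. Therefore $f_{\mathbf z,n,\delta}$ converges uniformly to some $P\in\mathcal P_s$ as $\delta\to0$.

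The segment $S$ consists of $2s$ periods of $f_\rho$, and $P$ changes sign within at most $s$ of them. Each remaining period has a half on which $Pf_\rho\le0$, and there $|\pi_MP-f_\rho|\ge|f_\rho|$. Thus $\|\pi_MP-f_\rho\|_\rho^2\ge c^2s^{-2r}/16$. Fatou's lemma gives the claim.

*Case $D>s$.* Let $\rho_X$ be uniform on $Z$, and let $y=\pm M$ with equal probabilities, independently of $x$. Then $f_\rho=0$.

Since $\mathcal P_s\subseteq\mathcal V$, the space $H_{n,\delta}$ interpolates arbitrary values on $Z$ for all small $\delta$. At a point $z$ sampled $m_z\ge1$ times, the estimator therefore equals the mean of the corresponding outputs, which clipping does not change. By the Cauchy–Schwarz inequality, for large $m$ the expected error is at least

$$M^2\,\mathbb E\frac{\mathbf 1_{\{m_z\ge1\}}}{m_z}\ge M^2\frac{\operatorname{Prob}\{m_z\ge1\}^2}{\mathbb Em_z}\ge\frac{M^2|Z|}{4m}\ge cm^{-\frac{2r}{2r+d}}.\qquad\blacksquare$$

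## References

[1] P. J. Bickel and B. Li, "Local polynomial regression on unknown manifolds," in *Complex Datasets and Inverse Problems*. IMS, 2007, pp. 177–186.

[2] C. de Boor and A. Ron, "On multivariate polynomial interpolation," *Constr. Approx.*, vol. 6, pp. 287–302, 1990.

[3] H.-J. Bungartz and M. Griebel, "Sparse grids," *Acta Numer.*, vol. 13, pp. 147–269, 2004.

[4] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[5] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Ann. Statist.*, vol. 49, no. 6, 2021. arXiv:2003.06202.

[6] T. Hamm and I. Steinwart, "Intrinsic dimension adaptive partitioning for kernel methods," *SIAM J. Math. Data Sci.*, vol. 4, no. 2, pp. 721–749, 2022.

[7] S. Kpotufe, "k-NN regression adapts to local intrinsic dimension," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011.

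[8] G. Lei, L. Shi, and X. Yuan, "High-order Gaussian approximation of Besov functions on manifolds," 2026. arXiv:2610.27022.

[9] H. Lin and M. Reimherr, "Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal," 2025. arXiv:2501.10870.

[10] S.-B. Lin, J. Fang, and X. Chang, "Learning with selected features," *IEEE Trans. Cybern.*, vol. 52, no. 4, pp. 2032–2046, 2022.

[11] H. N. Mhaskar, "A direct approach for function approximation on data defined manifolds," *Neural Netw.*, vol. 132, 2020. arXiv:1908.00156.

[12] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-free robust linear regression," *Math. Stat. Learn.*, vol. 4, 2021. arXiv:2102.12919.

[13] A. Rudi, R. Camoriano, and L. Rosasco, "Less is more: Nyström computational regularization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015.

[14] A. Rudi and L. Rosasco, "Generalization properties of learning with random features," in *Proc. Adv. Neural Inf. Process. Syst.*, 2017.

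[15] J. Schmidt-Hieber, "Deep ReLU network approximation of functions on a manifold," 2019. arXiv:1908.00695.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Y. Yang and D. B. Dunson, "Bayesian manifold regression," *Ann. Statist.*, vol. 44, no. 2, pp. 876–905, 2016.
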